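# Online Caching in Tree Networks: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online caching on a tree, where a request climbs from a client towards the source and earns the reward of the first cache that holds its file. Joshi et al. (2026) proved that Follow-The-Perturbed-Leader has $O(\sqrt T)$ $(1+\epsilon)$-approximate regret when the caches have capacity $\tilde\Omega(1/\epsilon^2)$. Their construction solves an exponentially large linear program through membership oracles, the ellipsoid method and inference in a Markov network. We give an elementary proof of their theorem with the same dependence on every parameter. For each file and each node, we record where a request arriving at that node will be served. In these variables the linear program has polynomial size, and it is rounded without loss by one coin flip per cache and file. The regret bound then follows from a telescoping sum. As a by-product, the running time is polynomial on trees of any depth.

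**Keywords:** Network Caching, Regret Minimization, Linear Programming, Randomized Rounding

## 1. Introduction

Content delivery networks keep copies of files at several levels between the origin server and the users. A copy near a user saves more latency, while a copy near the origin serves more users. The value of a copy also depends on which other caches hold the same file, so the caches have to be managed jointly.

Policies with sublinear regret under adversarial requests are known for a single cache and for bipartite networks (Paschos et al., 2019; Bhattacharjee et al., 2020; Paria and Sinha, 2021). For trees, Joshi et al. (2026) showed that the best static configuration is NP-hard to find. Their main result (Theorem 5 of that paper) is that an online policy can nevertheless compete with it up to a factor $1+\epsilon$ when the caches are large. With $n$ clients, $N$ files, $m$ levels of caches of capacity $C$, and rewards at most $r_{\max}$, the approximate regret over $T$ rounds is
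$$O\big(r_{\max}\,n^{5/4}\sqrt{mC}\,(\ln Nn)^{1/4}\sqrt T\big).$$

Most of their work goes into solving and rounding a linear program (LP) with a variable for every file and every subset of the caches. Optimization is reduced to membership testing (Lee et al., 2018), and membership testing to separation for a dual LP. Separation becomes MAP inference on a graph of bounded treewidth, which costs a factor $2^{O(m)}$. A further run of the ellipsoid method produces a distribution to sample from (Roughgarden and Kearns, 2013). The regret is then bounded through the Hessian of a smoothed potential, starting from an inequality of Paria and Sinha (2021).

**Our Contributions** We replace the whole chain of oracles by one explicit LP, whose exactness follows from a short induction down the tree (Lemma 2). This recovers the offline guarantee of Joshi et al. without the factor $2^{O(m)}$ (Theorem 3). We then prove their online guarantee, with explicit constants, by comparing two shifted Gaussians (Theorem 4). The analysis covers their policy as well as our implementation of it. The only external results we use are the Chernoff bound and the polynomial-time solvability of explicitly given LPs. The ingredients are classical, and Appendix A credits each of them.

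Section 2 fixes the model. Sections 3 and 4 present the offline and online results, which are proved in Appendices B and C.

## 2. System Model

The network is a rooted tree. Its root $0$ is the source, its other internal nodes are the caches $1,\dots,\ell$, and its leaves are the $n$ clients. Client $i$ is attached to cache $c_i$ and has at most $m$ caches on its path to the root. We write $p(j)$ for the parent of $j$, and $A(j)$ for the set of nodes on the path from $j$ to $0$, including both ends. There are $N$ files, with $Nn\ge2$, and every cache has capacity $C$. A request served at node $a$ earns $r_a\in[0,r_{\max}]$. Rewards do not increase towards the root, and $r_0=0$.

A *placement* of a file is a vector $s\in\{0,1\}^\ell$ marking the caches that hold it. A request for this file that arrives at node $j$ is served at the node $\sigma_s(j)\in A(j)$ given by
$$\sigma_s(0)=0,\qquad \sigma_s(j)=\begin{cases} j & \text{if } s_j=1,\\ \sigma_s(p(j)) & \text{if } s_j=0.\end{cases}\tag{1}$$
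A *configuration* $Y=(s^1,\dots,s^N)$ has one placement per file. Let $\mathcal Y$ be the set of configurations with at most $C$ files in each cache. The *reward vector* $w(Y)\in\mathbb R^{nN}$ lists what each possible request would earn, so $w(Y)_{if}=r_a$ for $a=\sigma_{s^f}(c_i)$.

In round $t\in[T]$ the policy picks a configuration $Y_t$, and then each client requests one file. We encode the requests by a vector $z_t\in\{0,1\}^{nN}$ with exactly $n$ ones, so the policy earns $\langle w(Y_t),z_t\rangle$. The request sequence is arbitrary but fixed in advance. With $X_t=\sum_{\tau<t}z_\tau$, the $\alpha$-approximate regret is
$$\mathrm{Reg}_T(\alpha)=\max_{Y\in\mathcal Y}\langle w(Y),X_{T+1}\rangle-\alpha\,\mathbb E\sum_{t=1}^T\langle w(Y_t),z_t\rangle.\tag{2}$$
As in Joshi et al. (2026), the policy must respect the capacities with probability at least $1-\delta$. Throughout, $\delta\in(0,1)$, $\epsilon\in(0,1]$ and $\widehat C=C/(1+\epsilon)$. This includes the range $\epsilon\in(0,1)$ in which their analysis works.

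## 3. An Efficient Offline Algorithm for Trees of Any Depth

We recall the fractional problem (Section 3.1), describe its feasible set by a few inequalities (Section 3.2), and combine the two into an algorithm (Section 3.3).

### 3.1. Fractional Allocations

A *fractional allocation with budget $B$* is a family $\Pi=(\Pi_f)_{f\in[N]}$ of distributions over placements under which every cache holds at most $B$ files in expectation. We write $Y\sim\Pi$ when the placements $s^f\sim\Pi_f$ are drawn independently, and we put $w(\Pi)=\mathbb E_{Y\sim\Pi}\,w(Y)$. Let $\mathcal W_B$ be the set of all these vectors $w(\Pi)$. It is a linear image of a polytope, and hence a polytope.

Given weights $\Theta\in\mathbb R^{nN}$, the program that Joshi et al. solve is
$$\textbf{FLP}(\Theta):\quad \text{maximize } \langle w(\Pi),\Theta\rangle \text{ over fractional allocations } \Pi \text{ with budget } \widehat C.$$
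We need three simple facts about it (see Appendix B.1 for the proof).

**Lemma 1 (Scaling, size and overflow)**

1. *$w(Y)\in\mathcal W_C$ for all $Y\in\mathcal Y$, and $w/(1+\epsilon)\in\mathcal W_{\widehat C}$ for all $w\in\mathcal W_C$.*
2. *Every $w\in\mathcal W_{\widehat C}$ has entries in $[0,r_{\max}]$ and satisfies $\|w\|_1\le r_{\max}nm\widehat C$.*
3. *If $\Pi$ has budget $\widehat C$ and $Y\sim\Pi$, then some cache holds $C$ or more files with probability at most $\ell e^{-\epsilon^2C/6}$.*

### 3.2. Sampling from the Root Down

Fix one file. The reward of a client depends on all the bits $s_j$ along its path. By (1), however, everything above cache $j$ affects the subtree of $j$ only through the single node $\sigma_s(p(j))$. We therefore take as variables the probabilities $q(j,a)$ that a request arriving at $j$ is served at $a$, for $j\in\{0,\dots,\ell\}$ and $a\in A(j)$. Consider the constraints
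$$q(j,\cdot)\ \text{ is a probability distribution on } A(j),\qquad \forall j\in\{0,\dots,\ell\},\tag{3a}$$
$$q(j,a)\le q(p(j),a),\qquad \forall j\in[\ell],\ a\in A(p(j)).\tag{3b}$$

Given a solution $q$, the procedure $\texttt{Sample}(q)$ visits the caches with parents before children. At cache $j$, the node $a=\sigma_s(p(j))$ is already determined. With a fresh coin, the procedure sets
$$s_j=0\ \text{ with probability }\ \frac{q(j,a)}{q(p(j),a)},\qquad s_j=1\ \text{ otherwise}.\tag{4}$$
We read $0/0$ as $0$. By (3), the ratio lies in $[0,1]$. The next lemma says that these constraints are exact (see Appendix B.2 for the proof).

**Lemma 2 (Exact description)** *For every random placement $s$, the numbers $q(j,a)=\Pr[\sigma_s(j)=a]$ satisfy (3). Conversely, if $q$ satisfies (3), then $s=\texttt{Sample}(q)$ has $\Pr[\sigma_s(j)=a]=q(j,a)$ for all $j$ and all $a\in A(j)$.*

### 3.3. Near-Optimal Integral Allocation

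Cache $j$ holds a file exactly when $\sigma_s(j)=j$. Taking one copy $q_f$ of the variables for each file, we can thus rewrite $\textbf{FLP}(\Theta)$ as
$$\begin{aligned}\max_{q_1,\dots,q_N}\quad&\sum_{i\in[n]}\sum_{f\in[N]}\Theta_{if}\sum_{a\in A(c_i)}r_a\,q_f(c_i,a)\\ \text{s.t.}\quad&\sum_{f\in[N]}q_f(j,j)\le\widehat C,\quad\forall j\in[\ell],\\ &q_f\text{ satisfies (3)},\quad\forall f\in[N].\end{aligned}\tag{5}$$
This LP has $O(N\ell m)$ variables and constraints.

> **Algorithm 1** Offline allocation
>
> **Input:** weights $\Theta$.
> 1. Compute an optimal solution $(q_f)_{f\in[N]}$ of (5).
> 2. Independently for each file $f$, set $s^f\leftarrow\texttt{Sample}(q_f)$.
> 3. Return $Y=(s^1,\dots,s^N)$.

The following guarantee is proved in Appendix B.3. The weights may have either sign, which matters once they are perturbed. Running times are for rational inputs, and a random draw counts as one step.

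**Theorem 3** *On a tree of any depth, Algorithm 1 runs in time polynomial in $\ell,n,N$ and the bit length of the input. It returns $Y\sim\Pi$ for an optimal solution $\Pi$ of $\mathbf{FLP}(\Theta)$, and*
$$\mathbb E\langle w(Y),\Theta\rangle\ \ge\ \frac1{1+\epsilon}\max_{w\in\mathcal W_C}\langle w,\Theta\rangle .$$
*If $C\ge6\epsilon^{-2}\ln(\ell/\delta)$, then $Y\in\mathcal Y$ with probability at least $1-\delta$.*

Taking $\Theta$ to be the vector of request counts gives the guarantee of Theorem 4 of Joshi et al. (2026).

## 4. Online Algorithm

The online policy is Follow-The-Perturbed-Leader (FTPL), in the form used by Joshi et al.

> **Algorithm 2** Online allocation by FTPL
>
> **Input:** learning rate $\eta>0$.
> 1. Draw $\gamma\sim\mathcal N(0,I_{nN})$ once.
> 2. In round $t$, put $\Theta_t=X_t+\eta\gamma$ and play $Y_t\sim\Pi_t$, where $\Pi_t$ is any optimal solution of $\textbf{FLP}(\Theta_t)$.

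If step 2 is carried out by their oracle-based routine, this is their Algorithm 5 with $\eta_t=\eta$. If it is carried out by Algorithm 1, each round solves a single LP of polynomial size. The main theorem holds for both (see Appendix C for the proof).

**Theorem 4** *Let $C\ge6\epsilon^{-2}\ln(\ell T/\delta)$ and $\eta=(n/\ln Nn)^{1/4}\sqrt{T/(mC)}$. For every request sequence, Algorithm 2 satisfies*
$$\mathrm{Reg}_T(1+\epsilon)\ \le\ 3\,r_{\max}\,n^{5/4}\sqrt{mC}\,(\ln Nn)^{1/4}\sqrt T .$$
*With probability at least $1-\delta$, every cache holds fewer than $C$ files in every round.*

**Hard capacities:** If overflow is never acceptable, the policy can play a fixed member of $\mathcal Y$ whenever its sample is infeasible. In each round this happens with probability at most $\delta/T$ and loses at most $nr_{\max}$. The regret therefore grows by at most $2\delta nr_{\max}$.

## 5. Conclusion

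The regret theorem for tree caching needs only an explicit LP, a top-down sampling rule and a telescoping sum. The branching structure of the tree is used only in Lemma 2, where each cache inherits its serving node from a unique parent. Once this node is tracked directly, the algorithm is efficient without any bound on the depth.

## Appendix A. Related Work

The closest work is Joshi et al. (2026), whose proof of the theorem is the only earlier one we know. The model, the relaxation **FLP** and the online policy are theirs. So are the facts collected in Lemma 1 and the $\ell_1$–$\ell_\infty$ estimate of the initial perturbation in Appendix C, for which they follow Paria and Sinha (2021). Shrinking the capacities and then rounding independently goes back to Raghavan and Thompson (1987). For general topologies, Ioannidis and Yeh (2016) treat stochastic requests and Li et al. (2021) treat adversarial ones. Both obtain the weaker approximation factor $1-1/e$.

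The nonempty sets $\{j:\sigma_s(j)=a\}$ partition the source and the caches into rooted subtrees. Seen this way, (3) is an instance of the classical formulation for packing subtrees of a tree, whose integrality is known (Bárány et al., 1986; see also Magnanti and Wolsey, 1994). Rule (4) extends a subtree with probability equal to the ratio of the child's LP value to the parent's, as in the group Steiner rounding of Garg et al. (2000). We claim neither idea as new. Our contribution is the observation that they solve **FLP** exactly, which removes the need for the oracles.

FTPL is due to Hannan (1957) and Kalai and Vempala (2005). Appendix C follows the argument of Kalai and Vempala, with Gaussian noise. It compares the policy with the leader of the next round and uses the overlap between two shifted noise distributions.

## Appendix B. Analysis of the Offline Algorithm

### B.1. Proof of Lemma 1

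1. A configuration in $\mathcal Y$ is a fractional allocation with budget $C$ that consists of point masses. Given any allocation with budget $C$, keep each file's placement with probability $1/(1+\epsilon)$, and otherwise cache that file nowhere. This divides all expected loads and rewards by $1+\epsilon$.

2. The entries of $w$ are averages of rewards. For each client $i$, the sum $\sum_f w_{if}$ is at most $r_{\max}$ times the expected number of copies stored on its path, and this number is at most $m\widehat C$.

3. The Chernoff bound states that a sum $S$ of independent $\{0,1\}$-valued variables with $\mathbb ES\le\mu$ satisfies $\Pr[S\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}$ for $0<\epsilon\le1$. Apply it to the load of each cache with $\mu=\widehat C\ge C/2$, and sum over the $\ell$ caches. ∎

### B.2. Proof of Lemma 2

For a random placement, (3a) is clear. If $a\in A(p(j))$, then $\sigma_s(j)=a$ implies $\sigma_s(p(j))=a$ by (1). This gives (3b).

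For the converse, we use induction from the root, where $\sigma_s(0)=0$ and $q(0,0)=1$. Suppose the claim holds at $p(j)$, and let $a\in A(p(j))$. By (1) and (4),
$$\Pr[\sigma_s(j)=a]=\Pr[\sigma_s(p(j))=a,\ s_j=0]=q(p(j),a)\cdot\frac{q(j,a)}{q(p(j),a)}=q(j,a).$$
If $q(p(j),a)=0$, both ends of this chain are zero by (3). The only other node of $A(j)$ is $j$ itself. The claim holds there too, because both distributions have total mass one. ∎

### B.3. Proof of Theorem 3

For a family $\Pi$, put $q_f(j,a)=\Pr_{s\sim\Pi_f}[\sigma_s(j)=a]$. The expected load of cache $j$ is then $\sum_fq_f(j,j)$, and $\langle w(\Pi),\Theta\rangle$ is the objective of (5).

By the first half of Lemma 2, every feasible solution of $\textbf{FLP}(\Theta)$ gives a feasible solution of (5) with the same value. By the second half, `Sample` turns every feasible solution of (5) into a feasible solution of $\textbf{FLP}(\Theta)$ with the same value. Hence Algorithm 1 samples from an optimal $\Pi$. The reward and capacity claims are now parts 1 and 3 of Lemma 1.

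An explicitly given rational LP can be solved in time polynomial in its encoding length (Karmarkar, 1984), and (5) has polynomial size because each $A(j)$ has at most $\ell+1$ nodes. Sampling takes $N\ell$ coin flips. ∎

## Appendix C. Regret Analysis: Proof of Theorem 4

By Lemma 1(3), in each round the probability that some cache holds $C$ or more files is at most $\delta/T$. A union bound over the rounds gives the capacity claim.

Let $v(\theta)$ maximize $\langle w,\theta\rangle$ over $w\in\mathcal W_{\widehat C}$. Since $\mathcal W_{\widehat C}$ is a polytope, the maximizer is unique for all $\theta$ outside finitely many hyperplanes. Hence $w(\Pi_t)=v(\Theta_t)$ almost surely, however $\Pi_t$ is chosen. The expected reward in round $t$ is therefore $R_t=\mathbb E\langle v(\Theta_t),z_t\rangle$. For $1\le t\le T+1$, with $\Theta_t=X_t+\eta\gamma$, define
$$\Phi_t=\mathbb E\max_{w\in\mathcal W_{\widehat C}}\langle w,\Theta_t\rangle .$$

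**One round.** Since $v(\Theta_{t+1})$ is a candidate in the maximum defining $\Phi_t$, and $\Theta_{t+1}-\Theta_t=z_t$,
$$\Phi_{t+1}-\Phi_t\le\mathbb E\langle v(\Theta_{t+1}),z_t\rangle .$$
The vectors $\Theta_t$ and $\Theta_{t+1}$ are Gaussian with covariance $\eta^2I$, and their means are $\|z_t\|_2=\sqrt n$ apart. Their densities cross on the hyperplane halfway between the means. So, with $G\sim\mathcal N(0,1)$, the total variation distance between their laws is
$$\Pr\Big[|G|\le\frac{\sqrt n}{2\eta}\Big]\le\frac{\sqrt n}{\eta\sqrt{2\pi}}\le\frac{\sqrt n}{2\eta}.$$
The function $\theta\mapsto\langle v(\theta),z_t\rangle$ takes values in $[0,nr_{\max}]$. Its expectations under the two laws thus differ by at most $nr_{\max}$ times this distance, and
$$\Phi_{t+1}-\Phi_t\le R_t+\frac{r_{\max}n^{3/2}}{2\eta}.\tag{6}$$

**The two ends.** Let $Y^\star$ attain the maximum in (2). By Lemma 1(1) and $\mathbb E\gamma=0$,
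$$\Phi_{T+1}\ge\frac{\langle w(Y^\star),X_{T+1}\rangle}{1+\epsilon}.\tag{7}$$
Let $d=Nn\ge2$ and $M=\max(0,\gamma_1,\dots,\gamma_d)$. Jensen's inequality gives $e^{\lambda\mathbb EM}\le1+de^{\lambda^2/2}\le d^2e^{\lambda^2/2}$ for $\lambda>0$. Taking $\lambda=2\sqrt{\ln d}$ yields $\mathbb EM\le2\sqrt{\ln d}$. As $\Theta_1=\eta\gamma$, Lemma 1(2) gives
$$\Phi_1\le\eta\,r_{\max}nm\widehat C\cdot\mathbb EM\le2\eta\,r_{\max}nm\widehat C\sqrt{\ln Nn}.\tag{8}$$

**Summing.** Add (6) over $t\in[T]$, insert (7) and (8), and multiply by $1+\epsilon$. Since $(1+\epsilon)\widehat C=C$ and $1+\epsilon\le2$, we get
$$\mathrm{Reg}_T(1+\epsilon)=\langle w(Y^\star),X_{T+1}\rangle-(1+\epsilon)\sum_{t=1}^TR_t\ \le\ 2\eta\,r_{\max}nmC\sqrt{\ln Nn}+\frac{r_{\max}n^{3/2}T}{\eta}.$$
For the stated $\eta$, the right-hand side equals $3\,r_{\max}n^{5/4}\sqrt{mC}\,(\ln Nn)^{1/4}\sqrt T$. ∎

**Remark (finite precision).** To give Algorithm 1 integer weights, round each coordinate of $\eta\gamma$ to the nearest integer and use a deterministic LP solver. Because $X_t$ is integral, $w(\Pi_t)$ is still almost surely one fixed function of the Gaussian vector $X_t+\eta\gamma$. So (6) holds with $\Phi_t$ defined by the rounded weights. The rounded noise has mean zero, so (7) holds as well. Rounding at most doubles $M$, and hence the bound (8). Theorem 4 therefore holds for this version with the constant $5$ in place of $3$.
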